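# Nearly Optimal Quantum Algorithm for Nearest-Neighbor Anomaly Detection of Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discord of a sequence is the subsequence farthest from its nearest non-overlapping neighbor. It is a standard notion of anomaly for unlabeled time series. We consider an integer sequence of length $m$ given by quantum queries, subsequences of length $n$, and the unnormalized Euclidean distance. We give a quantum algorithm that finds a $(1-\varepsilon)$-approximate discord in time $\tilde O(m/(\varepsilon^3\sqrt n))$ using quantum random access memory. Here $\tilde O$ hides factors polylogarithmic in $m$, $1/\varepsilon$ and the range of values. For constant $\varepsilon$ this is optimal up to such factors, provided that $n\ge2$, that $m/n$ exceeds a constant, and that values up to $m/n$ are allowed. Classical algorithms then need $\Omega(m)$ queries. The main ingredient is a data structure, built in quantum time $\tilde O(m/(\varepsilon\sqrt n))$, with which a classical algorithm estimates the distance between any two subsequences to relative error $\varepsilon$ by reading $\tilde O(\varepsilon^{-2})$ elements. It also yields a $(1+\varepsilon)$-approximate best match of a pattern in quantum time $\tilde O(\sqrt m/\varepsilon^2)$, however large the distance of that match is.

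## I. INTRODUCTION

Unsupervised anomaly detection looks for the parts of a data set that differ from the rest, without the help of labels [1]. For sequences, a widely used formulation is the *discord* of Keogh, Lin and Fu [2]. A window of length $n$ slides over a sequence of length $m$, and each subsequence is scored by its distance to the nearest subsequence that does not overlap it. The discord is the subsequence with the highest score.

The classical method has three parts: compute the distances, minimize over neighbors, and maximize over subsequences. The matrix profile algorithms do this in $O(m^2)$ time [3]. Even an approximate classical algorithm must read a constant fraction of the sequence, because one element can create an anomaly.

Quantum algorithms are known for kernel-based [4] and density-based [5] anomaly detection. Guo et al. [6] turned to unsupervised detection in sequences and called for further algorithms of this kind. They treated ADPAAD, which compresses each subsequence to a few averages and scores it by its mean distance to the other compressed subsequences. Their stated cost for $K$ subsequences with few anomalies is $\tilde O(\sqrt{Kn}/\varepsilon^3)$. The discord score compares the uncompressed subsequences and depends on a single neighbor. Nesting quantum subroutines as in [6] finds it in time $\tilde O(m\sqrt n)$ for constant $\varepsilon$. Computing classical sketches of all windows first [7] reduces this to $\tilde O(m)$. We know of no earlier sublinear algorithm.

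The closest results concern strings. Ramesh and Vinay [8] solved exact pattern matching in time $\tilde O(\sqrt m)$ using Vishkin's deterministic sampling [9]. Jin and Nogler [10] constructed the synchronizing sets of [11] in time $\tilde O(m/n^{1/2-o(1)})$. Both tools rely on exact equality of substrings. With $k$ mismatches, the exact threshold problem takes $\tilde O(\sqrt{km})$ queries, which is optimal [12], and the best bound we know that exploits a gap between $k$ and $(1+\varepsilon)k$ is $\tilde O(\varepsilon^{-1}\sqrt{mn/k})$ [13]. At $k=\sqrt n$, both bounds are about $\sqrt m\,n^{1/4}$.

In this paper, we show that approximate distances can be handled at essentially the cost of exact equality. In time $\tilde O(m/(\varepsilon\sqrt n))$ we select $\tilde O(\varepsilon^{-2})$ *landmarks* per $n$ positions, such that any two subsequences can be compared at their landmarks alone (Theorem 1). This gives an approximate discord in time $\tilde O(m/(\varepsilon^3\sqrt n))$ (Theorem 2). It also gives approximate Euclidean or binary Hamming pattern matching in time $\tilde O(\sqrt m/\varepsilon^2)$, removing the factor $n^{1/4}$ (Theorem 3). Finally, discords require $\Omega(m/\sqrt n)$ quantum queries when $n\ge2$, $m/n$ exceeds a constant, and values up to $m/n$ are allowed (Theorem 4).

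Several ingredients have precedents. The mismatches of nearby approximate occurrences of one pattern are known to have a short joint description [14], and sampling has been used to estimate distances between almost periodic strings [15]. Our key inequality has the form of Hajłasz's pointwise gradient [16]. We use signed squares around a data-dependent center, as in nearest-neighbor search by the Mazur map [17], together with correlated sampling [18] and an entropy potential like that of correlation rounding [19]. The final search uses recursive amplitude amplification [20], and the lower bound builds on that for surjectivity [21].

Sec. II reviews the problem. Sec. III presents and analyzes the algorithm, and Sec. IV concludes. Appendix A proves the three lemmas behind step 1, and Appendix B proves the lower bounds.

## II. REVIEW OF DISCORD DETECTION

### A. Definitions

**Definition 1.** Sequence: The input is $x(1),\dots,x(m)\in\{0,1,\dots,U\}$. For two positions, put $d(v,v')=(x(v)-x(v'))^2$.

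**Definition 2.** Subsequence: For a window length $n\le m$ and $1\le i\le K=m-n+1$, let $X_i=(x(i),\dots,x(i+n-1))$.

**Definition 3.** Distance: We use the squared Euclidean distance
$$S(i,j)=\sum_{u=0}^{n-1}d(i+u,j+u).\tag{1}$$
Relative error bounds pass to its square root. For binary sequences, $S$ is the Hamming distance.

**Definition 4.** Anomaly score: For $m\ge3n$, let
$$h_i=\min_{j:\,|j-i|\ge n}S(i,j),\qquad h^*=\max_i h_i.\tag{2}$$
We call $X_i$ a $(1-\varepsilon)$-approximate discord if $h_i\ge(1-\varepsilon)h^*$.

### B. Classical Algorithm of Discord Detection

(a) Compute the distances along each diagonal from $S(i+1,j+1)=S(i,j)-d(i,j)+d(i+n,j+n)$.

(b) Compute every score $h_i$.

(c) Return an index of maximum score.

The running time is $O(m^2)$ [3].

## III. QUANTUM ALGORITHM

Let $0<\varepsilon<1$ and $L=L_0+\lceil\log_2(mU/\varepsilon)\rceil$, where $L_0$ is a sufficiently large constant. The notation $\tilde O$ hides powers of $L$. "With high probability" means with failure probability at most $2^{-CL}$, for any desired constant $C$.

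**Theorem 1.** A quantum algorithm running in time $\tilde O(m/(\varepsilon\sqrt n))$ outputs a classical data structure of size $\tilde O(m/(\varepsilon^2n))$ that has the following property with high probability. For all $i,j$, a deterministic classical algorithm with access to this structure and to $x$ computes, in time $\tilde O(\varepsilon^{-2})$, an integer $\hat S(i,j)$ with
$$(1-\varepsilon)S(i,j)\le\hat S(i,j)\le S(i,j).$$

**Theorem 2.** For $m\ge3n$, a quantum algorithm running in time $\tilde O(m/(\varepsilon^3\sqrt n))$ outputs, with high probability, an index $i$ and a number $\hat h$ with $(1-\varepsilon)h^*\le\hat h\le h_i$.

**Theorem 3.** Given also query access to a pattern $Y\in\{0,\dots,U\}^n$, a quantum algorithm running in time $\tilde O(\sqrt m/\varepsilon^2)$ outputs, with high probability, an index $i$ with $\|Y-X_i\|^2\le(1+\varepsilon)\min_j\|Y-X_j\|^2$.

**Theorem 4.** Let $n\ge2$ and $m\ge C_0n$ for a sufficiently large constant $C_0$. Suppose that, whenever $h^*>0$, an algorithm returns an index with $h_i>0$ with probability at least $2/3$. If it is classical, it needs $\Omega(m)$ queries, even for $U=1$. If it is quantum and $U\ge m/n$, it needs $\Omega(m/\sqrt n)$ queries.

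The algorithm has three steps. Step 1 assigns weights to positions so that similar subsequences can differ substantially only at heavy positions. Step 2 samples landmarks from these weights. Step 3 searches for the discord.

### A. Preliminaries

The input is accessed through $O_X:|v\rangle|z\rangle\mapsto|v\rangle|z\oplus x(v)\rangle$. As in [10, 12], time counts queries, elementary gates and random accesses to memory, which may be made in superposition. Real numbers have $\mathrm{poly}(L)$ bits, and we ignore the negligible rounding errors. We use only $2^{O(L)}$ high-probability statements, so we assume that all of them hold.

**Lemma 3.1** (Quantum search [22–24]). Consider $N$ items. The following tasks can be performed with high probability, where costs in (a) and (b) count function evaluations.

(a) List all $k$ marked items at cost $\tilde O(\sqrt{N(k+1)})$, or find a minimum or maximum at cost $\tilde O(\sqrt N)$.

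(b) For $f\ge0$, estimate $\sum f$ to relative error $\beta$ at cost $\tilde O(\sqrt N/\beta)$. If $f\ne0$, sample an item with probability proportional to $f$ at cost $\tilde O(\sqrt N)$.

(c) If testing item $a$ takes time $t_a$ and a bound $B\ge\sum_at_a^2$ is given, find a marked item, if one exists, in time $\tilde O(\sqrt B)$.

Part (b) follows by finding $\max f$ and applying amplitude estimation or amplification to $f/\max f$.

**Lemma 3.2** (Threshold sampling, cf. [25]). Let $0\le z_v\le b_v$, $Z=\sum_vz_v$, $\theta>0$ and $0<\beta<1$. Let the numbers $\psi_v$ be $t$-wise independent and uniform in $(0,1]$, where $t$ is a large even multiple of $L$. Put $\tau=\beta^2\theta/(4t)$, and call $v$ *sampled* if $\tau\psi_v\le b_v$. With high probability,
$$\hat Z=\sum_{v\text{ sampled}}z_v\max\{1,\tau/b_v\}\quad\text{satisfies}\quad|\hat Z-Z|\le\beta(Z+\theta),$$
and $O(L+\sum_vb_v/\tau)$ items are sampled.

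*Proof.* A sum of $t$-wise independent $[0,1]$-valued variables with mean $E$ deviates from $E$ by at least $A$ with probability at most $8((tE+t^2)/A^2)^{t/2}$ [26]. The estimator is unbiased. Its terms with $b_v\ge\tau$ are deterministic, and the others lie in $[0,\tau]$. Taking $A=\beta(Z+\theta)/\tau$ bounds the failure probability by $8\cdot2^{-t}$. The same inequality bounds the number of sampled items. ∎

If $n<L^9$, Theorem 1 holds by computing $S$ directly, and we declare every position a landmark. In steps 1 and 2 we therefore assume $n\ge L^9$. Pad $x$ with zeros to the next power of two and read positions cyclically.

Let $\lambda$ and $\eta$ be the largest integer powers of two not exceeding $n/(8L)$ and $L^{-7}$, respectively. Partition the positions into *cells* of length $\eta\lambda\ge1$. There are $\tilde O(m/n)$ cells, and a window meets $\tilde O(1)$ of them.

**Definition 5.** History distance: Let
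$$D(v,v')=\sum_{g\ge1}2^{-g/\lambda}\,d(v-g,v'-g).$$
We call $g$ the *lag*. Long lags contribute little:
$$\sum_{g>\lfloor n/2\rfloor}2^{-g/\lambda}U^2\le2^{-4L}\cdot2\lambda U^2\le2^{-2L}.\tag{3}$$

**Definition 6.** Envelope: Let $\kappa\ge1$ be a power of two. An *envelope at scale* $\kappa$ is a function $w_\kappa\ge0$ on positions that sums to $\tilde O(\kappa)$ on each cell, can be evaluated classically in time $\tilde O(1)$, and satisfies
$$D(v,v')\le\kappa\ \Longrightarrow\ \min\{d(v,v'),\kappa\}\le w_\kappa(v)+w_\kappa(v')\tag{4}$$
for all $v,v'$.

For $\kappa\ge nU^2$, the constant function $U^2$ is an envelope. Step 1 constructs envelopes at all smaller scales. The next two lemmas show how they are used.

**Lemma 3.3** (Landmarks). Suppose that $w\ge0$ can be evaluated in time $\tilde O(1)$ and sums to $\tilde O(\kappa)$ on each cell. In quantum time $\tilde O(m/(\beta\sqrt n))$ we can list $\tilde O(\beta^{-2})$ landmarks per cell with the following property. For any fixed interval $V$ of length at most $n$, shift $s$, and efficiently computable coefficients $\alpha_v\in[0,1]$, the sum
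$$Z=\sum_{v\in V}\alpha_v\min\{d(v,v+s),\,w(v)+w(v+s)\}$$
is estimated within $\beta(Z+2\kappa)$, with high probability, in classical time $\tilde O(\beta^{-2})$.

*Proof.* The landmarks are the positions sampled in Lemma 3.2 with $b=w$ and $\theta=\kappa$. List them cell by cell with Lemma 3.1(a). Divide each term of $Z$ between $v$ and $v+s$ in the ratio $w(v):w(v+s)$. This expresses $Z$ as a sum over $V$ plus a sum over $V+s$, and in both sums the term at a position is at most its weight. Apply Lemma 3.2 to each sum. ∎

**Lemma 3.4** (History distances). Suppose envelopes are available at all scales at least $2\kappa$, and let $\beta=1/\mathrm{poly}(L)$. After quantum preprocessing in time $\tilde O(m/\sqrt n)$, we can compute $\min\{D(v,v'),\kappa'\}$ within $\beta\kappa'$ in classical time $\tilde O(1)$. This holds for all $v,v'$ and all powers of two $\kappa'$ with $\kappa\le\kappa'\le2^{O(L)}$.

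*Proof.* Put $\kappa_g=\kappa'2^{\lceil g/\lambda\rceil}$ and $d_g=d(v-g,v'-g)$, and define
$$D^*=\sum_{g\ge1}2^{-g/\lambda}\min\{d_g,\,w_{\kappa_g}(v-g)+w_{\kappa_g}(v'-g)\}\le D(v,v').$$
Let $g_0\ge0$ be least such that $\sum_{g>g_0}2^{-g/\lambda}d_g\le\kappa'$. For $g\ge\max\{g_0,1\}$ we have $D(v-g,v'-g)\le\kappa_g$. By (4), the $g$th term of $D^*$ is then at least $\min\{2^{-g/\lambda}d_g,\kappa'\}$. Summing these terms gives $D^*\ge\min\{D,\kappa'\}$. Hence $\min\{D^*,\kappa'\}=\min\{D,\kappa'\}$.

By (3), we may discard lags above $n$. The remaining lags form $O(L)$ intervals on which $j=\lceil g/\lambda\rceil$ is constant. The $j$th interval contributes $2^{1-j}$ times a sum covered by Lemma 3.3 at scale $2^j\kappa'$. With accuracy $\beta'$, the total error is at most $\beta'(D^*+O(L)\kappa')+2^{-2L}$. Take $\beta'$ to be a small constant times $\beta/L$, and cap the estimate at $\kappa'$. ∎

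**Definition 7.** Test: Fix a scale $\kappa$ and put $\Delta=\kappa/\eta^2$. For an *anchor* $a$ and a *center* $c$, both positions, let
$$y_g=\sqrt{2^{-g/\lambda}/\Delta}\,\big(x(a-g)-x(c-g)\big),\qquad R_{a,c}(g)=\sum_{g<g'\le n}y_{g'}^2.$$
The test scans the lags $g=n,n-1,\dots,1$. At lag $g$ it stops with probability $1-e^{-y_g^2}$ and reports $(g,\operatorname{sgn}y_g)$. If it never stops, it reports $\perp$. Its outcome distribution is therefore
$$P_{a,c}(g,\operatorname{sgn}y_g)=e^{-R_{a,c}(g)}(1-e^{-y_g^2}),\qquad P_{a,c}(\perp)=e^{-R_{a,c}(0)}.\tag{5}$$

### B. Algorithm

#### 1. Construct an envelope at every scale.

We process the scales in decreasing order. At each scale, cells are grouped by the outcomes of random tests. Each cell also keeps a distribution over possible anchors. The outcomes both separate dissimilar cells and align similar cells whose relative shift is unknown.

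*Step 1.1* Apply Lemma 3.4 to the envelopes already constructed.

*Step 1.2* For each cell $I$, let $A_I$ consist of the $\lambda$ positions immediately following $I$, and let $\pi_I$ be uniform on $A_I$. Declare all cells active and put them in one group.

*Step 1.3* In each group, choose a uniformly random cell $J$ and draw the group's center $c$ from $\pi_J$.

*Step 1.4* For each active cell $I$, draw $40/\eta$ independent anchors from $\pi_I$. For each drawn anchor $a$, put $s=c-a$, and define the cost of a prefix $V$ of $I$ to be $\sum_{v\in V}\min\{d(v,v+s),\kappa\}$. Find a prefix $V$ of cost at most $2L\Delta$ that contains every prefix of cost at most $L\Delta$. Store the *template* $(V,s)$.

*Step 1.5* For each active cell $I$, draw an outcome $o_I$ from
$$q_I=\sum_a\pi_I(a)P_{a,c},$$
using correlated sampling with a fresh seed shared by all cells. If $o_I=\perp$, deactivate $I$. Otherwise update
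$$\pi_I(a)\leftarrow\pi_I(a)P_{a,c}(o_I)/q_I(o_I).$$
Split each group according to the outcomes of its remaining cells.

*Step 1.6* Steps 1.3–1.5 form a *round*. A *run* consists of step 1.2 followed by $T=C_1L^2$ rounds, for a large absolute constant $C_1$. Perform $\Theta(L)$ independent runs and set
$$w_\kappa(v)=4\sum_{\text{templates }(V,s):\ v\in V}\min\{d(v,v+s),\kappa\}.\tag{6}$$

The distribution $\pi_I$ is stored implicitly, as the list of past centers and outcomes. The draws are approximate, in the sense of Lemma 3.5 below.

#### 2. Construct the distance data structure.

*Step 2.1* Apply step 1 also to the reversed sequence. Let $W_\kappa(v)$ be the sum of the forward and backward envelopes at position $v$.

*Step 2.2* Put $\beta=\varepsilon/10$. For each scale $\kappa\le2nU^2$, apply Lemma 3.3 to $W_\kappa$. Keep these landmarks and the templates. They give estimates $\hat S_\kappa(i,j)$ of
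$$S_\kappa(i,j)=\sum_{u=0}^{n-1}\min\{d(i+u,j+u),\,W_\kappa(i+u)+W_\kappa(j+u)\}.$$

*Step 2.3* Answer a query $(i,j)$ with
$$\hat S(i,j)=\Big\lceil\max\Big\{0,\ \max_\kappa\frac{\hat S_\kappa(i,j)-2\beta\kappa}{1+\beta}\Big\}\Big\rceil.\tag{7}$$

#### 3. Search for the discord.

*Step 3.1* Cut $\{1,\dots,K\}$ between $i$ and $i+1$ whenever $i$ or $i+n$ is a landmark. Call the resulting intervals *segments*, and let $\Gamma=\tilde O(m/(\varepsilon^2n))$ be their number.

*Step 3.2* For an integer threshold $\theta$, set $M(i,j)=1$ if $|i-j|<n$ or $\hat S(i,j)\ge\theta$, and $M(i,j)=0$ otherwise. Search for an all-ones row of $M$ by the procedure in part (iii) below.

*Step 3.3* Find the largest $\theta\le nU^2$ admitting such a row by binary search. Return that row and $\hat h=\theta$.

### C. Complexity and Error Analysis

(i) Step 1 takes time $\tilde O(m/\sqrt n)$. Its analysis rests on three lemmas, proved in Appendix A. We write $\mathrm{TV}$ for total variation distance.

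**Lemma 3.5** (Implementation). After step 1.1, each draw in steps 1.3–1.5 can be made in time $\tilde O(\sqrt n)$, with the following guarantees conditional on the past.

(a) A draw from $\pi_I$ equals $a$ with probability at least $(1-\eta)\pi_I(a)$.

(b) The law of $o_I$ is within total variation distance $O(L\eta)$ of $q_I$.

(c) For cells in the same group, $\Pr[o_I\ne o_J]\le L\|q_I-q_J\|_1+O(L\eta)$.

**Lemma 3.6** (Termination). With probability at least $0.99$, no cell is active at the end of a run.

**Lemma 3.7** (Coverage). Fix $v,v'$ with $D(v,v')\le\kappa$. With probability at least $1/2$, a run stores a template $(V,s)$ such that $d(u,u+s)\ge d(v,v')/4$ for some $u\in V\cap\{v,v'\}$.

By Lemma 3.7 and a union bound over pairs, the function (6) satisfies (4) with high probability. Each cell has $O(LT/\eta)$ templates, each of cost at most $2L\kappa/\eta^2$. Thus $w_\kappa$ sums to $\tilde O(\kappa)$ on each cell and can be evaluated in time $\tilde O(1)$. Neither bound involves the envelopes at larger scales, so losses do not accumulate from one scale to the next.

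The prefix in step 1.4 is found in time $\tilde O(\sqrt n)$ by binary search: estimate a cost to relative error $1/4$ with Lemma 3.1(b), and accept if the estimate is at most $1.4L\Delta$. Groups are split by sorting. There are $\tilde O(m/n)$ cells and $\tilde O(1)$ scales, runs and rounds, which gives the stated time.

(ii) Step 2 takes time $\tilde O(m/(\varepsilon\sqrt n))$ by Lemma 3.3, which also gives the size and query time in Theorem 1.

Write $S=S(i,j)$. Since $S_\kappa\le S$ and $|\hat S_\kappa-S_\kappa|\le\beta(S_\kappa+2\kappa)$, every expression in the maximum (7) is at most $S$. As $S$ is an integer, $\hat S\le S$.

If $S\ge1$, choose the scale with $S<\kappa\le2S$. For $u\ge\lfloor n/2\rfloor$, Eq. (3) gives $D(i+u,j+u)\le S+1\le\kappa$. For the remaining $u$, the same holds in the reversed sequence. Also $d(i+u,j+u)\le\kappa$ for every $u$. By (4), no term of $S_\kappa$ is truncated, so $S_\kappa=S$ and
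$$\hat S\ge\frac{(1-\beta)S-4\beta\kappa}{1+\beta}\ge(1-10\beta)S.$$
This proves Theorem 1.

(iii) We show that step 3.2 needs $\tilde O(\sqrt{K\Gamma})$ evaluations of $M$.

The estimate $\hat S_\kappa(i,j)$ is a sum over the landmarks in $X_i$ plus a sum over those in $X_j$. In each sum, a term depends only on its landmark and on $j-i$. While $i$ stays in one segment, $X_i$ contains the same landmarks. Therefore, *on a product of two segments, $M(i,j)$ depends only on $j-i$.*

Split each segment into intervals whose lengths are powers of 9, with at most eight of each length. Make each interval the root of a complete 9-ary tree of subintervals. For a node $B$ and a column segment $Q$, define
$$C(B,Q)=\bigcap_{i\in B}(Q-i).$$
This is an interval of $\max\{0,|Q|-|B|+1\}$ differences. For $s\in C(B,Q)$, the entry $M(i,i+s)$ is the same for all $i\in B$.

The *check* at a root $B$ verifies that these entries equal 1 for all $Q$. It involves at most $K$ entries. The check at a child $B'$ of $B$ does the same for the differences in $C(B',Q)\setminus C(B,Q)$. There are at most $|B|$ of them for each $Q$, so Grover search performs this check at cost $\tilde O(\sqrt{\Gamma|B|})$. A row is all ones exactly when every check on its root-to-leaf path passes.

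Suppose such a row exists. Retain rows by a pairwise independent hash function, trying all $O(L)$ dyadic densities. For some density, exactly one all-ones row is retained with constant probability [27]. Assume that this happens.

For $|B|=9^k$, we define a procedure $\mathcal A_k(B)$ that flags only retained rows passing all checks strictly below $B$. The procedure $\mathcal A_0$ tests whether its row is retained. For $k\ge1$, take a uniform superposition of the nine children $B'$, run $\mathcal A_{k-1}(B')$, and check $B'$. Flag success if both succeed, and apply one round of amplitude amplification.

If $B$ contains the isolated row, all checks at and above $B$ pass, so no other row of $B$ can be flagged. Its success amplitude therefore satisfies
$$z_0=1,\qquad z_k=\sin\big(3\arcsin(z_{k-1}/3)\big)=z_{k-1}-\tfrac4{27}z_{k-1}^3.$$
It follows that $z_k^{-2}\le z_{k-1}^{-2}+1$, and so $z_k\ge(k+1)^{-1/2}$. The cost satisfies $c_k=3c_{k-1}+\tilde O(\sqrt{\Gamma9^k})$, and so $c_k=\tilde O(\sqrt{\Gamma9^k})$.

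Let $b_k$ be the number of roots of length $9^k$. Then $b_k\le8\Gamma$ and $b_k9^k\le K$. For each $k$, amplify the procedure that chooses such a root uniformly, checks it and runs $\mathcal A_k$. The cost is
$$\tilde O\big(\sqrt{b_k}\,(\sqrt K+\sqrt{\Gamma9^k})\big)=\tilde O(\sqrt{K\Gamma}).$$
Verify any reported row by Grover search, and repeat $O(L)$ times to obtain high probability.

An evaluation of $M$ takes time $\tilde O(\varepsilon^{-2})$, so step 3 takes time $\tilde O(m/(\varepsilon^3\sqrt n))$. Its output maximizes $\min_{|j-i|\ge n}\hat S(i,j)$ over $i$. Theorem 1 now gives $(1-\varepsilon)h^*\le\hat h\le h_i$, which proves Theorem 2. Table I collects the costs.

**TABLE I.** Time complexity of the three steps.

| Step | Output | Time |
|---|---|---|
| 1 | envelopes | $\tilde O(m/\sqrt n)$ |
| 2 | landmarks | $\tilde O(m/(\varepsilon\sqrt n))$ |
| 3 | approximate discord | $\tilde O(m/(\varepsilon^3\sqrt n))$ |

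(iv) To prove Theorem 3, cover $x$ by $O(m/n)$ pieces of length less than $2n$, so that each subsequence lies in a piece. Choose a piece uniformly, concatenate it with $Y$, and apply Theorem 1 with accuracy $\varepsilon/2$, keeping the original value of $L$ up to a constant factor. Use minimum finding to return the subsequence of this piece with the least estimated distance to $Y$. This procedure takes time $\tilde O(\sqrt n/\varepsilon^2)$.

Let $S^*$ be the true minimum distance. For every integer $\theta\ge S^*$, the returned estimate is at most $\theta$ with probability $\Omega(n/m)$. Amplitude amplification finds such an output with $\tilde O(\sqrt{m/n})$ calls. Binary search therefore ends with a successful threshold $\theta\le S^*$. The corresponding subsequence has true distance at most $S^*/(1-\varepsilon/2)\le(1+\varepsilon)S^*$. This proves Theorem 3.

For $n\le m/2$, the dependence on $m$ is optimal up to logarithmic factors. Indeed, matching $10^{n-1}$ in a sequence with a single 1 is unstructured search.

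## IV. CONCLUSION

At constant accuracy and under the conditions of Theorem 4, the quantum complexity of finding a discord is $\tilde\Theta(m/\sqrt n)$, while classical algorithms need $\Omega(m)$ queries. Longer windows thus make the quantum problem easier. The distance data structure does not depend on the anomaly score, so other methods that compare subsequences can use it as well.

The hidden powers of $L$ are large, and we have not shown that the dependence on $\varepsilon$ is optimal. The results also do not cover z-normalized distances, in which each window is shifted and rescaled separately. These questions remain open.

## APPENDIX A: DETAILED ANALYSIS OF STEP 1

### 1. Proof of Lemma 3.5

Let $\mathcal O$ be the set of $2n+1$ outcomes. Choose a prime $N$ between $|\mathcal O|/\eta^2$ and $2|\mathcal O|/\eta^2$, and identify $\mathcal O$ with a subset of $\mathbb F_N$. Fix a cell, and omit its index and the centers from the notation. We maintain the invariant that every outcome $o\ne\perp$ drawn so far had $q(o)\ge1/N$ when it was drawn.

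*Evaluating likelihoods.* By (3), $R_{a,c}(g)$ is within $2^{-2L}$ of $2^{-g/\lambda}D(a-g,c-g)/\Delta$. Let $\Lambda$ be the power of two in $[L^4,2L^4)$, and put $\beta=\eta/(100T)$. Apply Lemma 3.4 with $\kappa'=\Lambda\Delta2^{\lceil g/\lambda\rceil}$ and accuracy $\beta/(4\Lambda)$. It gives, in time $\tilde O(1)$, a nonnegative estimate of $\min\{R_{a,c}(g),\Lambda\}$ within $\beta$. Substituting this estimate in (5) yields $\tilde P_a\le1$ with
$$e^{-\beta}P_a\le\tilde P_a\le e^\beta\max\{P_a,e^{-\Lambda}\}.$$
Hence a product $\ell$ of at most $T$ such probabilities and its estimate $\tilde\ell$ satisfy
$$e^{-T\beta}\ell\le\tilde\ell\le e^{T\beta}(\ell+e^{-\Lambda}).\tag{A1}$$

Let $\ell(a)$ be the product of the probabilities of the past outcomes under anchor $a$. Then $\pi=\ell/Z$, where $Z$ equals $\lambda$ times the product of the past values $q(o)$. By the invariant, $Z\ge\lambda N^{-T}$. Since $T\ln N=O(L^3)$, we have $\lambda e^{-\Lambda}\le Z/N^2$. Sampling proportionally to $\tilde\ell$ with Lemma 3.1(b) therefore proves (a).

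Estimate $\sum_a\tilde\ell(a)$ to relative error $\eta/10$, and divide $\tilde\ell$ by this estimate to obtain $\tilde\pi$. Put $\tilde q=\sum_a\tilde\pi(a)\tilde P_a$. By (A1),
$$\sum_a\tilde\pi(a)\le2,\qquad|\tilde q(o)-q(o)|\le\eta q(o)+1/N.\tag{A2}$$

*An ideal sampler.* The shared seed consists of $L/\eta$ independent, uniformly random affine bijections of $\mathbb F_N$, one per *trial*. Rescale their values to $\xi_r(o)\in\{1/N,\dots,1\}$. For a nonnegative vector $q$, call $(r,o)$ a *hit* if $\xi_r(o)\le\eta q(o)$. Let $F(q)$ be the outcome in the lexicographically first hit, or $\perp$ if there is none. A union bound gives
$$\Pr[q\text{ and }q'\text{ have different hits}]\le L(\|q-q'\|_1+\eta).\tag{A3}$$

Now let $q$ be a distribution. In one trial, $o$ is hit with probability between $\eta q(o)-1/N$ and $\eta q(o)$. Distinct outcomes $o,o'$ are both hit with probability at most $2\eta^2q(o)q(o')$. By inclusion–exclusion, the trial has a hit with probability at least $\eta-2\eta^2$. So the first hit has outcome $o$ with probability at most $q(o)/(1-2\eta)$, and there is no hit with probability at most $e^{-L/2}\le\eta$. The law of $F(q)$ is therefore within $O(\eta)$ of $q$.

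To prove (b) and (c), it now suffices to compute $F(q)$ with error probability $O(L\eta)$.

*Recognizing hits.* For each $(r,o)$, apply Lemma 3.2 with $z_a=b_a=\tilde\pi(a)\tilde P_a(o)$, threshold $\theta=\xi_r(o)$ and accuracy $\eta$. Use the same fresh numbers $\psi_a$ for all $(r,o)$. By (A2), the resulting estimate satisfies
$$|\hat q_r(o)-q(o)|\le3\eta q(o)+2\xi_r(o).$$
Declare $(r,o)$ a hit if $\xi_r(o)\le\eta\hat q_r(o)$, and output the outcome of the first declared hit, or $\perp$ if there is none.

Every hit of $(1-6\eta)q$ is declared, and every declared pair is a hit of $(1+6\eta)q$. By (A3), the output is $F(q)$ except with probability $O(L\eta)$. Every declared pair also has $q(o)\ge1/N$, which preserves the invariant.

*Listing the sampled pairs.* To compute all nonzero estimates in trial $r$, it is enough to list the sampled pairs $(a,o)$. For a number $\gamma=O(L/\eta^2)$, these are the pairs with
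$$\xi_r(o)\psi_a\le\gamma\tilde\pi(a)\tilde P_a(o).$$
Both $\xi_r(o)$ and $\psi_a$ are uniform on grids in $(0,1]$ with at most $2^{\mathrm{poly}(L)}$ points, so their reciprocals have expectation $\tilde O(1)$. The expected number of sampled pairs is thus at most $\gamma\sum_o\tilde q(o)\,\mathbb E[1/\xi_r(o)]=\tilde O(1)$.

A sampled pair must satisfy $N\xi_r(o)\le k_a$, where $k_a=N\gamma\tilde\pi(a)/\psi_a$. Inverting the affine map gives indexed access to these at most $k_a$ candidates $o$. Grover search therefore tests in time $\tilde O(\sqrt{1+k_a})$ whether $a$ belongs to a sampled pair not yet listed. Moreover, $\mathbb E\sum_a(1+k_a)=\tilde O(n)$.

By Markov's inequality, except with probability $\eta$, this sum and the number of sampled pairs in each trial exceed their expectations by a factor of at most $O(L/\eta^2)$. In that case Lemma 3.1(c) lists all sampled pairs in time $\tilde O(\sqrt n)$. We impose this time limit in all cases and verify each listed pair. Missing a pair only lowers an estimate, so the invariant also holds in the exceptional case. ∎

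### 2. Proof of Lemma 3.6

We first claim that among any three positions, one can be chosen as the center $c$ so that the other two, in either order $a,b$, satisfy
$$\mathrm{TV}(P_{a,c},P_{b,c})+P_{a,c}(\perp)\ge1/140.\tag{A4}$$
If all three pairs have $R(0)<1$, then $P_{a,c}(\perp)\ge e^{-1}$ for every choice. Otherwise, let $g$ be the largest lag for which some pair $a,b$ has $R_{a,b}(g-1)\ge1$. All three pairs then have $R(g)<1$. There are two cases.

Suppose $R_{a,b}(g)<1/2$. Then the three scaled values at lag $g$ span an interval of length at least $1/\sqrt2$. Choose the position with the median value as the center. One of the other two has $y_g^2\ge1/8$, and the remaining one has $y_g=0$ or the opposite sign. Some outcome thus has probability at least $e^{-1}(1-e^{-1/8})>1/140$ for one anchor and probability zero for the other.

Suppose instead that $R_{a,b}(g)\ge1/2$. Let $c$ be the third position and put $\tau=\mathrm{TV}(P_{a,c},P_{b,c})$. For an outcome $o=(k,\pm)$ with $k>g$, put $f(o)=(\max\{\pm y_k,0\})^2$ for anchor $a$. Define $y'_k$ and $f'$ likewise for $b$. Then
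$$\sum_o|f(o)-f'(o)|\ge\tfrac12\sum_{k>g}(y_k-y_k')^2\ge\tfrac14.$$
By (5), $1-e^{-f(o)}$ equals $P_{a,c}(o)$ divided by the probability of reaching lag $k$. For the two anchors, these denominators are at least $e^{-1}$ and differ by at most $\tau$. Hence $\sum_o|e^{-f(o)}-e^{-f'(o)}|\le(2e+e^2)\tau$. Since $f,f'<1$, we obtain $1/4\le e(2e+e^2)\tau$. This proves (A4).

Give each active cell $I$, with group $G_I$, the potential
$$\phi_I=1+H(\pi_I)+\ln|G_I|=O(L),$$
where $H$ is entropy. Inactive cells have potential zero. Fix a group $G$ and its center $c$. Treat $\perp$ as an ordinary outcome in the last two terms, which can only overestimate the new potential. By Lemma 3.5(b), the following bounds on the expected decreases hold up to a total error $O(L^2\eta)$.

- The first term decreases by $q_I(\perp)$.
- The entropy decreases by the mutual information between anchor and outcome. By Pinsker's inequality, this is at least $2\,\mathbb E_{a\sim\pi_I}\mathrm{TV}(P_{a,c},q_I)^2$.
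- The last term decreases by at least $|G|^{-1}\sum_{J\in G}\mathrm{TV}(q_I,q_J)$. This uses $\ln(1/z)\ge1-z$ and the fact that two random outcomes differ with probability at least the distance between their laws.

Now average over the center and over independent uniform $I,J\in G$. Let $\alpha_1,\alpha_2,\alpha_3$ be the averages of $q_I(\perp)$, $\mathrm{TV}(P_{a,c},q_I)$ with $a\sim\pi_I$, and $\mathrm{TV}(q_I,q_J)$. Up to total variation error $\eta$, the positions $a\sim\pi_I$, $b\sim\pi_J$ and $c$ are independent and identically distributed. By (A4), symmetry and the triangle inequality,
$$\alpha_1+2\alpha_2+\alpha_3\ge1/420-2\eta.$$
The average decrease is at least $\alpha_1+2\alpha_2^2+\alpha_3-O(L^2\eta)$, which exceeds a positive absolute constant.

The expected total potential therefore shrinks by a factor $1-\Omega(1/L)$ in each round. It starts at $O(mL)$, so it is below $0.01$ after $C_1L^2$ rounds. Since every active cell contributes at least 1, Markov's inequality proves the lemma. ∎

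### 3. Proof of Lemma 3.7

Let $I$ and $J$ be the cells containing $v$ and $v'$, possibly equal. Write $a'=a+v'-v$. While the two cells are active and in one group with center $c$, put
$$\pi(a)=\pi_I(a),\quad\pi'(a)=\pi_J(a'),\quad P_a=P_{a,c},\quad P'_a=P_{a',c},\quad q=q_I,\quad q'=q_J.$$
Initially, $\pi$ and $\pi'$ are uniform on intervals of length $\lambda$ offset by less than $\eta\lambda$. Thus $\|\pi-\pi'\|_1\le2\eta$.

*The two tests nearly agree until they reach $v$ and $v'$.* For $a\in A_I$, let $g_a=a-v$, and define the probabilities of reaching this lag,
$$p_a=e^{-R_{a,c}(g_a)},\qquad p'_a=e^{-R_{a',c}(g_a)}.$$
The vectors $y,y'$ of the two tests satisfy $\sum_{g>g_a}(y_g-y_g')^2\le D(v,v')/\Delta\le\eta^2$.

A test can be realized by independent Poisson variables with means $(\max\{\pm y_g,0\})^2$, by reporting the first nonzero one. Poisson laws with means $z^2$ and $z'^2$, where $z,z'\ge0$, have Hellinger affinity $e^{-(z-z')^2/2}$. The two families of variables with $g>g_a$ therefore have affinity at least $e^{-\eta^2/2}$, and total variation distance at most $\sqrt{1-e^{-\eta^2}}\le\eta$. Coupling them gives
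$$\mathrm{TV}(P_a,P'_a)\le\eta+\min\{p_a,p'_a\},\qquad P_a(\perp)\le\eta+\min\{p_a,p'_a\}.\tag{A5}$$

*A good round occurs.* Define the discrepancy
$$\delta=\min_{\rho\ge0}\|\pi-\rho\pi'\|_1\le1.$$
A minimizer satisfies $|1-\rho|\le\delta$, so $\rho\le2$. Put $\sigma=\min\{\pi,\rho\pi'\}$. Once the center is chosen, call the round *good* if
$$\sum_a\sigma(a)\min\{p_a,p'_a\}\ge\eta.$$

If the round is not good, (A5) gives
$$\sum_{a,o}|\pi(a)P_a(o)-\rho\pi'(a)P'_a(o)|\le\delta+\sum_a\sigma(a)\|P_a-P'_a\|_1\le\delta+4\eta.\tag{A6}$$
Hence $\|q-q'\|_1\le2\delta+4\eta$. Eq. (A5) also gives $q(\perp)\le\delta+2\eta$.

Let $\delta^o$ be the discrepancy after both cells receive outcome $o$, with $\delta^o=1$ if $q'(o)=0$. Using the multiplier $\rho q'(o)/q(o)$ in its definition, (A6) yields
$$\sum_oq(o)\delta^o\le\delta+4\eta.\tag{A7}$$

Let $\mathcal E_t$ be the event that, at the start of round $t$, both cells are active and in one group, and no good round has occurred. Let $\delta_t$ be the discrepancy at that time. By (A7) and Lemma 3.5(b),
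$$\mathbb E[\delta_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le\mathbb E[\delta_t\mathbf 1_{\mathcal E_t}]+O(L\eta).$$
These expectations are therefore all $O(TL\eta)$.

By Lemma 3.5(b) and (c), the probability that $\mathcal E_t$ holds, round $t$ is not good, and the cells separate or become inactive is $O(TL^2\eta)$. The sum over all rounds is $O(T^2L^2\eta)=O(1/L)$. Lemma 3.6 gives $\Pr[\mathcal E_{T+1}]\le0.01$. Thus a good round occurs with probability at least $0.9$.

*A good round supplies the template.* In the first good round, the anchors with $\min\{p_a,p'_a\}\ge\eta/2$ have $\sigma$-mass at least $\eta/2$. For each of them, the triangle inequality gives
$$d(v,c-g_a)\ge d(v,v')/4\quad\text{or}\quad d(v',c-g_a)\ge d(v,v')/4.$$
One alternative holds on $\sigma$-mass at least $\eta/4$, and hence on mass at least $\eta/8$ under both $\pi$ and $\pi'$.

Suppose it is the first. By Lemma 3.5(a), cell $I$ draws such an anchor $a$ in step 1.4 with probability at least $1-(1-\eta/16)^{40/\eta}>0.9$. Its shift $s=c-a$ satisfies $v+s=c-g_a$. All positions of $I$ have lag at most $2\lambda$ from $a$, and $R_{a,c}(g_a)\le\ln(2/\eta)$. The prefix of $I$ ending at $v$ therefore has cost at most
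$$4\Delta\ln(2/\eta)+\kappa\le L\Delta.$$
So the stored template contains $v$, as required. For the second alternative, apply the same argument to $J$, $a'$ and $v'$. The total success probability exceeds $0.8$. ∎

## APPENDIX B: PROOF OF THE LOWER BOUNDS

For the classical bound, place a single 1 uniformly at random in a sequence of zeros. Exactly the subsequences containing it have positive score. An algorithm making $t$ queries returns one of them with probability at most $(t+n)/m$. Hence $t=\Omega(m)$.

For the quantum bound, let $r=\lfloor m/(10n)\rfloor$. A *slot* consists of $n$ positions containing exactly one nonzero value, followed by $n$ zeros. The sequence consists of:

1. $3n$ zeros;
2. $r$ fixed reference slots holding the values $1,\dots,r$;
3. $2r-2$ input slots holding values in $\{1,\dots,r\}$ at unknown positions;
4. a second copy of the input slots, followed by zeros up to length $m$.

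Every window contains at most one nonzero value. Every zero window has a non-overlapping match among the initial zeros, and every window containing an input value has a match in the other copy. Thus $h_i>0$ exactly when $X_i$ contains a reference value missing from the input slots.

Given the algorithm's output, we can test whether its reference value is missing with $O(\sqrt m)$ further queries. This decides, with bounded error, whether all $r$ values occur in the input slots.

We use Ambainis's adversary theorem [28]. Suppose a relation pairs every no-input with at least $M_0$ yes-inputs and every yes-input with at least $M_1$ no-inputs, within chosen sets of inputs. Let $l_{z,p}$ count the partners of $z$ that differ from it at position $p$. If $l_{z,p}\,l_{z',p}\le l$ whenever related inputs $z,z'$ differ at $p$, then $\Omega(\sqrt{M_0M_1/l})$ queries are needed.

Following [21], let the no-inputs contain $r-1$ values twice each. Let the yes-inputs contain two values once and all other values twice. Relate a no-input $z$ to every $z'$ obtained as follows: choose two slots holding different values, replace both values by the missing one, and move each to a different allowed position in its slot. Then $M_0=\Theta(r^2n^2)$ and $M_1=\Theta(rn^2)$.

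At a position $p$ where related inputs differ, exactly one of them is nonzero. If it is $z$, then $l_{z,p}=O(rn^2)$ and $l_{z',p}=O(n)$. If it is $z'$, then $l_{z,p}=O(rn)$ and $l_{z',p}=O(n^2)$. Hence $l=O(rn^3)$, and the bound is
$$\Omega(r\sqrt n)=\Omega(m/\sqrt n).$$
A query to the sequence costs $O(1)$ queries to the input slots. For $m\ge C_0n$, the additional $O(\sqrt m)$ queries account for at most half of this bound. This proves Theorem 4. ∎
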